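\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Optimal Rate of Inexact Successive Quadratic Approximation Methods with Line Search is $k^{-3/2}$, and $k^{-3\nu/2}$ for H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact successive quadratic approximation (SQA) methods combine a variable metric, an approximate subproblem solution and a sufficient decrease test. We determine the best worst-case convergence exponent that these ingredients allow on convex problems, when the metrics have bounded condition number and the gradient of the smooth part is H\"older continuous of order $\nu\in(0,1]$. First, we give an SQA method with rate $\mathcal{O}(k^{-3\nu/2})$ for every convex regularizer, which improves the classical rates $\mathcal{O}(k^{-1})$ and $\mathcal{O}(k^{-\nu})$. Second, we prove a lower bound $k^{-3\nu/2-o(1)}$. It allows directions built from derivatives of any order at the iterates, and stepsizes chosen with complete knowledge of the objective. Consequently, these methods cannot attain Nesterov's rate. For $\nu<1/2$, all of them are polynomially slower in the worst case than the unaccelerated universal gradient method.
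\end{abstract}

\section{Introduction}
Many problems in statistics and signal processing take the form
\begin{align}\label{model}
\min_{x\in\mathcal{H}} F(x):=f(x)+g(x),
\end{align}
where $\mathcal H$ is a real Hilbert space, $f$ is convex and differentiable, and $g$ is a convex regularizer. At an iterate $x_k$, a successive quadratic approximation (SQA) method selects a positive definite operator $H_k$ and approximately minimizes
\begin{align}\label{sqa}
Q_k(x):=\langle\nabla f(x_k),x-x_k\rangle+g(x)-g(x_k)+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle .
\end{align}
It then searches along the resulting direction until $F$ decreases by a fixed fraction of the predicted amount. Forward-backward splitting (FBS) with backtracking follows this pattern, as do safeguarded proximal Newton and quasi-Newton methods.

When $\nabla f$ is Lipschitz continuous, inexact SQA methods converge at the rate $\mathcal O(k^{-1})$ \cite{ST,LW}. Peng, Zhang and Zhang \cite{PZZ} treated four line searches in one framework and obtained $o(k^{-1})$ when the iterates approach the solution set. These bounds hold for arbitrary bounded metrics, so they show no advantage over FBS. The known superlinear rates require additional structure; see, for example, \cite{Lee}. One would like to know how much a good choice of metrics, inexact solutions and stepsizes can gain in general, and whether it can reach Nesterov's rate $\mathcal O(k^{-2})$ \cite{Nes83}. This is our first question.

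Existing acceleration results do not answer it. The accelerated quasi-Newton method of \cite{GS} builds its models at extrapolated points. The silver stepsizes \cite{AP} give gradient descent the exponent $\log_2(1+\sqrt2)\approx1.27$, but they are not subject to a descent test. The recent lower bounds for gradient descent \cite{MC,YL,JH} concern scalar stepsizes that are fixed in advance, and so do not apply to line searches or variable metrics.

Our second question is the one raised in \cite{PZZ}: what can SQA methods do when $\nabla f$ is not Lipschitz continuous? Line searches remain well defined in this case \cite{BN,Salzo,PZZ}. However, the rates in these works rest on a positive lower bound for the stepsizes, which is derived from local Lipschitz continuity. If $\nabla f$ is only $\nu$-H\"older, the rate $\mathcal O(k^{-\nu})$ is known for FBS \cite{Bredies,OLLTP}. Nesterov's universal gradient method adds a slack to the descent test and achieves $\mathcal O(k^{-(1+\nu)/2})$. Its accelerated version achieves the optimal first-order rate $\mathcal O(k^{-(1+3\nu)/2})$ \cite{Nes15}. The first of these three exponents tends to zero with $\nu$, while the other two do not. To our knowledge, it was not known whether a better line search or metric could remove this defect.

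We answer both questions. The contributions are as follows.
\begin{itemize}
\item[1.] We construct an SQA method with rate $\mathcal O(k^{-3\nu/2})$ for problem \eqref{model}. It can be read as an inexact method with scalar metrics and arbitrarily small relative error. It can also be read as an exact method whose metrics have condition number arbitrarily close to one.
\item[2.] We show that the exponent $3\nu/2$ cannot be improved when the metrics have bounded condition number and the directions use local information at the iterates. For each horizon, a single function is hard for all such methods and all line searches that enforce sufficient decrease.
\item[3.] For Lipschitz gradients, the optimal exponent is therefore $3/2$, strictly between those of FBS and of Nesterov's method. For every $\nu$, it is smaller than the optimal first-order exponent by exactly $1/2$.
\end{itemize}

Our method averages subgradients as in the methods of Wolfe \cite{Wolfe} and Lemar\'echal \cite{Lem}, and its analysis uses the aggregate linearization error of bundle methods \cite{Kiwiel}. The lower bound uses the classical device of revealing coordinates gradually \cite{NY,CDHS}. It is also related to the stalling of particular line searches at kinks of nonsmooth functions \cite{Wolfe,AO}. Its new ingredient is a recursive construction that no choice of stepsizes can bypass.

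Section 2 defines the problem class and the class of methods. Section 3 describes the new algorithm, and Section 4 contains the upper and lower bounds. Section 5 lists remaining questions. All proofs are in the Appendix.

\section{Notations \& Assumptions}
We write $s_+:=\max\{s,0\}$, $Q_k^\ast:=\min Q_k$ and $\prox_{ag}(x):=\arg\min_y\{g(y)+\|y-x\|^2/(2a)\}$. The following assumptions are in force.
\begin{itemize}
\item[A0] The solution set $\mathcal X$ of \eqref{model} is nonempty. The optimal value is $F^\ast$.
\item[A1] $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $g$ is proper, lower semicontinuous and convex.
\item[A2] $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$, where $L>0$ and $\nu\in(0,1]$.
\item[A3] $x_0\in\dom g$, and $\dist(x,\mathcal X)\le R$ whenever $F(x)\le F(x_0)$, where $R>0$.
\end{itemize}
The level set radius in A3 is the one used in \cite{LW,PZZ}. A standard consequence of A1 and A2 is
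\begin{align}\label{breg}
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac{\nu}{1+\nu}L^{-1/\nu}\|\nabla f(x)-\nabla f(y)\|^{1+1/\nu}.
\end{align}
Indeed, $y$ minimizes $\phi:=f-\langle\nabla f(y),\cdot\rangle$. Hence $\phi(y)\le\phi(x)+\langle\nabla\phi(x),h\rangle+\frac{L}{1+\nu}\|h\|^{1+\nu}$ for every $h$, and minimizing over $h$ gives \eqref{breg}.

\begin{definition}\label{defsqa}
Let $\kappa\ge1$ and $\eta,\gamma\in(0,1]$. We call $\{x_k\}$ a \emph{$(\kappa,\eta,\gamma)$-SQA sequence} if for every $k$ there are a self-adjoint operator $H_k$, numbers $m_k>0$ and $\alpha_k\in(0,1]$, and a point $\bar x_{k+1}$ such that
\begin{gather*}
m_kI\preceq H_k\preceq\kappa m_kI,\qquad Q_k(\bar x_{k+1})\le\eta Q_k^\ast,\\
x_{k+1}=x_k+\alpha_k(\bar x_{k+1}-x_k),\qquad F(x_{k+1})-F(x_k)\le\gamma\alpha_kQ_k(\bar x_{k+1}).
\end{gather*}
\end{definition}
Each of the four line searches of \cite{PZZ} guarantees the last inequality \cite[Lemma 2]{PZZ}. We do not prescribe how $\alpha_k$ is found. Unlike \cite{PZZ}, we also leave the scale $m_k$ free. This strengthens the lower bound, and our algorithm uses the freedom to take long steps.

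A lower bound must limit the information from which directions are formed. We use a version of the zero-respecting condition of \cite{CDHS}.
\begin{definition}
Let $\mathcal H=\mathbb R^n$, $g=0$ and $x_0=0$. Coordinate $i$ is \emph{hidden at $x$} if $\partial_if$ vanishes on a neighborhood of $x$. A sequence $\{x_k\}$ is \emph{local} if, for every $k$, each coordinate that is hidden at all of $x_0,\dots,x_k$ is zero in $x_{k+1}$.
\end{definition}
Directions in the span of past gradients give local sequences. These include the directions of BFGS, L-BFGS and nonlinear conjugate gradients with scalar initialization. Diagonal scalings and regularized Newton directions also give local sequences. Locality places no restriction on the stepsize.

\section{The algorithm}
\subsection{Line Search}
Fix $\theta\in(0,1/8]$. Given $x\in\dom g\setminus\mathcal X$, a reference vector $v$ and a trial stepsize $a>0$, define
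\begin{align}
\mu(a)&:=\frac{\theta}{a}\,\big\|x-\prox_{ag}(x-a\nabla f(x))\big\|,\nonumber\\
x(a)&:=\mathop{\arg\min}_y\Big\{\langle\nabla f(x),y\rangle+g(y)+\frac1{2a}\|y-x\|^2+\mu(a)\|y-x+av\|\Big\}.\label{trial}
\end{align}
The last term pulls the FBS point towards $x-av$. Put $G:=(x-x(a))/a$. The optimality condition of \eqref{trial} provides $\xi\in\partial g(x(a))$ and $\zeta$ with
\begin{align}\label{opt}
\nabla f(x)+\xi=G+\mu(a)\zeta,\qquad\|\zeta\|\le1,\qquad\langle\zeta,G-v\rangle=\|G-v\|.
\end{align}
When $g=0$, the vector $G$ does not depend on $a$. It is the point nearest to $v$ in the ball with center $\nabla f(x)$ and radius $\theta\|\nabla f(x)\|$.

The stepsize is controlled by the change of the gradient, $e(a):=\nabla f(x(a))-\nabla f(x)$, as in \cite{BN} and in the rule LS2 of \cite{PZZ}.

\medskip\noindent
$Step(x,v,\bar a)$. If $\|e(\bar a)\|\le\mu(\bar a)$, take $a:=\bar a$ and call the step \emph{full}. Otherwise take any $a\in(0,\bar a)$ with $\mu(a)/2\le\|e(a)\|\le\mu(a)$ and call the step \emph{short}. Return
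\[
x^+:=x(a),\qquad p^+:=\nabla f(x^+)+\xi\in\partial F(x^+).
\]

\subsection{Algorithmic Framework}
The method works in phases. Each phase halves the norm of a known subgradient. If an optimal point is reached, the method stays there.

\begin{algorithm}[H]
\textbf{Initialization}: $(x_1,p_1):=Step(x_0,0,R^{1-\nu}/L)$, \ $\sigma:=\|p_1\|$, \ $v:=p_1$\;
\For{$k=1,2,\dots$}{
$\bar a:=R^{1/3}(\sigma/L)^{2/(3\nu)}/\sigma$\;
$(x_{k+1},p_{k+1}):=Step(x_k,v,\bar a)$\;
\eIf{$\|p_{k+1}\|\le\sigma/2$}{start a new phase with $\sigma:=\|p_{k+1}\|$ and $v:=p_{k+1}$\;}{replace $v$ by the point of least norm on the segment $[v,p_{k+1}]$\;}
}
\caption{SQA with an aggregated reference vector}
\end{algorithm}

The next two lemmas show that the algorithm is well defined and belongs to the class of Definition \ref{defsqa}.

\begin{lemma}\label{welld}
The stepsize required by $Step$ exists. The accepted step satisfies
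\begin{gather*}
\tfrac\theta2\|G\|\le\mu(a)\le2\theta\|G\|,\qquad\|p^+-G\|\le\tfrac12\|G\|,\\
F(x)-F(x^+)\ge a\langle p^+,G\rangle\ge\tfrac a2\|G\|^2 .
\end{gather*}
\end{lemma}

\begin{lemma}\label{member}
Algorithm 1 generates a $(1,1-\theta^2,1)$-SQA sequence, which is also a $(\frac{1+2\theta}{1-2\theta},1,1)$-SQA sequence. It is local when $\mathcal H=\mathbb R^n$, $g=0$ and $x_0=0$.
\end{lemma}

\section{Complexity Analysis}
\subsection{Upper Bound}
In this subsection, $C$ denotes constants that depend only on $\nu$ and $\theta$. Full steps are few because each of them decreases $F$ substantially. Short steps are few because each of them uses up linearization error, and this error can grow only when $\|v\|$ decreases.

\begin{lemma}\label{phase}
Consider a phase with parameter $\sigma$, and put $r:=\bar a\sigma$ and $\lambda:=(\sigma/L)^{1/\nu}$. The phase has at most $1+C(R/r+r^2/\lambda^2)$ iterations.
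\end{lemma}

The value of $\bar a$ in Algorithm 1 balances the two terms.

\begin{theorem}\label{upper}
Under A0--A3, Algorithm 1 satisfies
\[
F(x_k)-F^\ast\le C\,LR^{1+\nu}\,k^{-3\nu/2}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

For $g=0$, the line search is cheap. By A2, an interval on which $\|e(a)\|$ rises from $\mu/2$ to $\mu$ has length at least $\lambda/(C\sigma)$. Bisection therefore finds $a$ with $\mathcal O(\log(2+LR^\nu/\sigma))$ gradient evaluations.

\subsection{Lower Bound}
The lower bound already holds for $g=0$. It uses only one consequence of Definition \ref{defsqa}, the primary descent condition of Absil, Mahony and Andrews \cite{AMA}.

\begin{lemma}\label{desc}
If $g=0$, every $(\kappa,\eta,\gamma)$-SQA sequence satisfies
\begin{align}\label{descent}
f(x_k)-f(x_{k+1})\ge c\,\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|\qquad\text{for all }k\ge0,
\end{align}
with $c=\gamma\eta/(4\sqrt\kappa)$.
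\end{lemma}

Condition \eqref{descent} also holds for any Armijo, Wolfe or Goldstein step along a direction whose angle with $-\nabla f(x_k)$ is bounded away from $\pi/2$. Our main result is the following.

\begin{theorem}\label{lower}
Let $\nu,c\in(0,1]$ and $\varepsilon,L,R>0$. For every $K\ge K_0(\nu,c,\varepsilon)$ there is a convex function $f$ on $\mathbb R^n$, with $n\le K^{1+\varepsilon}$, such that A0--A3 hold with $g=0$ and $x_0=0$, and every local sequence satisfying \eqref{descent} has
\[
f(x_K)-\min f\ge LR^{1+\nu}K^{-3\nu/2-\varepsilon}.
\]
\end{theorem}

The function is chosen before the sequence, so neither randomization nor knowledge of $f$ in the choice of stepsizes helps. Locality cannot be dropped. For example, moving to the proximal point of $f$ at which the gradient norm has halved satisfies \eqref{descent} with $c=1/2$ and gives linear convergence.

Combining the two theorems with Lemmas \ref{member} and \ref{desc}, for $\theta$ small enough, gives the optimal exponent.

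\begin{corollary}
Fix $(\kappa,\eta,\gamma)$ with $\kappa>1$ or $\eta<1$. Consider all methods that generate $(\kappa,\eta,\gamma)$-SQA sequences and are local when $\mathcal H=\mathbb R^n$, $g=0$ and $x_0=0$. The best worst-case value of $(F(x_K)-F^\ast)/(LR^{1+\nu})$ that they achieve under A0--A3 is $K^{-3\nu/2+o(1)}$.
\end{corollary}

Since $3\nu/2<(1+\nu)/2$ for $\nu<1/2$, none of these methods matches the unaccelerated universal gradient method in that range.

\subsection{The Hard Function}
We first explain the idea. A valley of length $\rho$ can bend $N$ times, each time by an angle $N^{-1/2}$ into a new coordinate, and lose only a constant factor of its slope. Each bend leaves room for a convex bump of height about $\rho N^{-3/2}$. We make each bump a smaller and steeper copy of the whole problem, and we do this for many values of $N$ at once. A method that crosses the valley in $N$ long steps lands on $N$ unexplored bumps, and \eqref{descent} forces it to descend each of them before it continues. The cost $T(\rho)$ of the valley should thus satisfy $T(\rho)\gtrsim\min_N N\,T(\rho N^{-3/2})$, which suggests $T(\rho)\approx\rho^{2/3}$.

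\paragraph{Parameters.} Fix $c\in(0,1]$ and an integer $q\ge4$. From now on, $b$ is an integer that is sufficiently large in terms of $q$ and $c$, and $C,C_1$ denote constants that depend only on $q$ and $c$. Set
\[
S:=q^2,\quad A:=(28S+1)^S,\quad\Lambda:=\frac{8A\sqrt S}{c},\quad\rho_j:=b^{3j},\quad W:=b^{q+2},\quad M:=bW .
\]

\paragraph{The tree.} The root $o$ has \emph{type} $S$. A node $u$ of type $j$ has one child $w$ for each pair $(l,t)$, where $l$ is an integer with $q\le l\le j-2$ and $t\in[\rho_j,3\rho_j]$ is a multiple of $b^{3j-2l}$. This child has \emph{scale} $l$, type $j-l-1$ and parameters
\[
t_w:=t,\qquad\tau_w:=b^{3j-2l},\qquad\delta_w:=b^{-l}.
\]
We write $j_w$ for the type of $w$, $\rho_w:=\rho_{j_w}$, $\pi(w)$ for its parent and $\mathrm{ch}(w)$ for its set of children. There are at most $3b^{2l}$ children of scale $l$, so
\begin{align}\label{param}
\delta_w\tau_w=b^3\rho_w,\qquad\sum_{w\in\mathrm{ch}(u)}\delta_w^2\le3S .
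\end{align}

\paragraph{The function.} A point $x$ has one coordinate $y_w$ for every node and one coordinate $z_w$ for every node $w\ne o$. The coordinate $y_w$ measures progress along the valley of $w$, and $z_w$ is the direction of the corresponding bend in the parent's valley. The violation of the valley walls is
\[
V(x):=\Big(\sum_{w\ne o}\big(\delta_w\max\{y_{\pi(w)}-t_w,-\tau_w\}-z_w\big)_+^2+\sum_w(-\rho_w-y_w)_+^2\Big)^{1/2}.
\]
Let $a_o:=0$, and for $w\neq o$ let $a_w(x):=b^{-3}\big(\delta_w(y_{\pi(w)}-t_w)-2z_w\big)$. For $r\in\mathbb R$, define recursively from the leaves
\[
h_w(x,r):=10\rho_w+a_w(x)-y_w-br+\sum_{w'\in\mathrm{ch}(w)}\Lambda^{j_w-j_{w'}}\,h_{w'}(x,r)_+ .
\]
The term $-br$ switches a bump off when the walls are strongly violated. Finally, put
\[
\Phi(x):=h_o(x,V(x))_++WV(x),\qquad f(x):=\min_{x'}\Big\{\Phi(x')+\frac M2\|x'-x\|^2\Big\}.
\]
A node is \emph{active at $(x,r)$} if $h(x,r)>0$ for this node and for all its ancestors. It is \emph{active at $x$} if this holds with $r=V(x)$. We denote by $I_w$ the set of coordinates that belong to $w$ or to a descendant of $w$.

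\begin{lemma}\label{geom}
\begin{itemize}
\item[(i)] $V$ is $C$-Lipschitz, and $\Phi$ is convex and $M$-Lipschitz. For $0\le j\le S$ and all $x,x'$,
\[
\Phi(x)-\Phi(x')\le2A\Lambda^{S-j-1}\|x-x'\|+C\rho_j+2WV(x)-\tfrac W2V(x').
\]
\item[(ii)] Let $p\in\partial\Phi(x)$. If $V(x)>0$, then $\|p\|\ge W/2$. If a node of type $j$ is active at $x$, then $\|p\|\ge\Lambda^{S-j}/(2\sqrt S)$.
\item[(iii)] $\min\Phi=0$, $\Phi(0)\le14\rho_S$, and $\dist(x,\arg\min\Phi)\le3\sqrt S\,\Phi(x)$ for all $x$.
\item[(iv)] Let $w\in\mathrm{ch}(u)$, and suppose that the coordinates in $I_w$ vanish at $x$. They are hidden at $x$ for $f$ in each of the following cases:
\[
\text{(a) }\ y_u\le t_w-15\tau_w;\qquad\text{(b) }\ y_u\le t_w-\tfrac32\tau_w\ \text{ and }\ V(x)\ge16\rho_w/b .
\]
\end{itemize}
\end{lemma}

By (i), $f$ is a Moreau envelope of a convex $M$-Lipschitz function. Thus $f$ is convex, it has the same minimizers and minimum as $\Phi$, and $\nabla f$ is $M$-Lipschitz and bounded by $M$. Moreover,
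\begin{align}\label{moreau}
\Phi-M\le f\le\Phi,\qquad\nabla f(x)\in\partial\Phi(\hat x)\ \text{ for some $\hat x$ with }\|\hat x-x\|\le1 .
\end{align}

Now fix a local sequence that satisfies \eqref{descent} for this $f$. Write $V_i:=V(x_i)$, $s_i:=\|x_{i+1}-x_i\|$ and $\ell(k,k'):=\sum_{k\le i<k'}s_i$. Call an index $i$ \emph{outside} if $V_i>b$, and \emph{inside} otherwise. Let $\ell_{\rm out}(k,k')$ be the contribution of the outside indices to $\ell(k,k')$.

\begin{lemma}\label{length}
Let $k\le k'<\infty$.
\begin{itemize}
\item[(i)] $\ell_{\rm out}(k,k')+V_{k'}\le C\big(V_k+b+\ell(k,k')/W\big)$.
\item[(ii)] If all indices in $[k,k')$ are outside, then $\ell(k,k')\le C(V_k+b)$.
\item[(iii)] If $k$ is inside, $q<j\le S$, and $\|\nabla f(x_i)\|\ge\Lambda^{S-j}/(2\sqrt S)$ for all inside $i\in[k,k')$, then $\ell(k,k')\le C_1\rho_j$.
\end{itemize}
\end{lemma}

We say that a node $u$ is \emph{ready at $k$} if the following three conditions hold:
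\begin{itemize}
\item $k$ is inside;
\item $y_u(x_i)\le\rho_u$ for all $i\le k$;
\item $u$ is active at every $x$ with $\|x-x_k\|\le b\rho_u$, $y_u(x)\le3\rho_u$ and $V(x)\le b^2$.
\end{itemize}
The next lemma is the precise form of the recursion for $T(\rho)$. For $j\in\mathbb Z$, put $N_j:=b^{(2-5/q)(j-q-1)}$.

\begin{lemma}\label{main}
Let $u$ have type $j\ge q+2$ and be ready at $k$. Let $k'\le\infty$ be the first index with $y_u(x_{k'})>2\rho_j$. Then $\ell(k,k')\le C_1\rho_j$ and $k'-k\ge N_j$.
\end{lemma}

Theorem \ref{lower} follows by applying this lemma to the root.

\section{Conclusion \& Future Work}
We have shown that $3\nu/2$ is the optimal worst-case exponent of local SQA methods with metrics of bounded condition number and a sufficient decrease test. Any fixed amount of freedom in the metric or in the subproblem accuracy is enough to attain it. A faster method has to relax the descent test, use metrics of unbounded condition number, or build its directions from information gathered away from the iterates.

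Several questions remain. For exact FBS with scalar metrics ($\kappa=\eta=1$), Theorem \ref{lower} applies but Algorithm 1 does not. Our lower bound does not cover rules that only require $f(x_{k+1})\le f(x_k)$, nor does it address fixed dimension. Finally, we have counted outer iterations. For a general regularizer, it would be useful to bound the inner work needed for \eqref{trial}, and to remove the dependence of $\bar a$ on $(\nu,L,R)$.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{welld}}
Let $G_0:=(x-\prox_{ag}(x-a\nabla f(x)))/a$, so that $\mu=\theta\|G_0\|>0$. By \eqref{opt}, $x(a)=\prox_{ag}(x-a\nabla f(x)+a\mu\zeta)$. Nonexpansiveness gives $\|G-G_0\|\le\mu$, and therefore $\frac\theta2\|G\|\le\mu\le2\theta\|G\|$.

We use three standard properties of $G_0$: it is continuous in $a$, its norm is nonincreasing in $a$, and $aG_0\to0$ as $a\downarrow0$ because $x\in\dom g$. The objective in \eqref{trial} is strongly convex and varies continuously with $a$, uniformly on bounded subsets of $\dom g$. So $x(a)$ is continuous. As $a\downarrow0$, we have $x(a)\to x$ and $\mu(a)\ge\mu(\bar a)$, whence $\|e(a)\|/\mu(a)\to0$. The stepsize exists by the intermediate value theorem.

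For the accepted step, $p^+=G+\mu\zeta+e$, so $\|p^+-G\|\le2\mu\le\|G\|/2$. The subgradient inequality at $x^+$ gives the bound on $F(x)-F(x^+)$. \qed

\subsection*{B. Proof of Lemma \ref{member}}
We take $\bar x_{k+1}=x^+$ and $\alpha_k=1$, and drop the index $k$. For $H=I/a$, \eqref{opt} says that $\mu\zeta\in\partial Q(x^+)$. Strong convexity of $Q$ and $Q(x)=0$ give
\[
Q(x^+)-Q^\ast\le\tfrac a2\mu^2=\theta^2\cdot\tfrac a2\|G_0\|^2\le-\theta^2Q^\ast .
\]
Hence we may take $\eta=1-\theta^2$.

Alternatively, let $E$ be a multiple of an orthogonal reflection with $EG=\mu\zeta$. Then $\|E\|\le2\theta$. For $H=(I+E)/a$, \eqref{opt} says that $0\in\partial Q(x^+)$, so the step is exact.

With $d:=x^+-x$, both metrics satisfy
\[
f(x^+)-f(x)-\langle\nabla f(x),d\rangle\le\langle e,d\rangle\le\frac{2\theta}a\|d\|^2\le\frac12\langle d,Hd\rangle .
\]
This is the inequality $F(x^+)-F(x)\le Q(x^+)$.

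When $g=0$, we have $p_k=\nabla f(x_k)$ and $G\in[v,\nabla f(x_k)]$. Every step thus lies in the span of the gradients at the iterates so far, and the sequence is local. \qed

\subsection*{C. Proof of Lemma \ref{phase}}
Consider the first $N$ iterations of the phase, and assume that none of them ends it. In each of them, $\|p^+\|>\sigma/2$ and $\|v\|\le\sigma$. Lemma \ref{welld} then gives $\|G\|\ge\sigma/3$.

\emph{Full steps.} At the start of the phase, $\partial F(x)$ contains a vector of norm $\sigma$, so $F(x)-F^\ast\le\sigma R$. Each full step decreases $F$ by at least $\bar a\sigma^2/18$. There are therefore at most $18R/r$ full steps.

\emph{Change of $v$.} Put $\psi:=\langle v-p^+,G\rangle$ and $h:=G-v$. Since $p^+-v=h+\mu\zeta+e$ and $\|e\|\le\mu$, \eqref{opt} gives $\langle p^+-v,h\rangle\ge\|h\|^2$. Consequently,
\[
\langle v-p^+,v\rangle=\psi+\langle p^+-v,h\rangle\ge\psi .
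\]
Suppose that $\psi>0$. Then $\frac12\|G\|^2\le\langle p^+,G\rangle<\sigma\|G\|$. It follows that $\|G\|\le2\sigma$, $\|p^+-v\|\le4\sigma$ and $\psi\le4\sigma^2$. The point $v+t(p^+-v)$ with $t=\psi/(16\sigma^2)$ shows that the new vector $v^+$ satisfies $\|v^+\|^2\le\|v\|^2-\psi^2/(16\sigma^2)$. Summing over the $N$ iterations, we obtain
\begin{align}\label{psi}
\sum\psi_+^2\le16\sigma^4,\qquad\text{and hence}\qquad\sum\psi_+\le4\sigma^2\sqrt N .
\end{align}

\emph{Short steps.} We maintain an affine function $\varphi\le F$ with slope $v$. Initially it is the tangent minorant at $x$. When $v$ is replaced by $(1-t)v+tp^+$, we replace $\varphi$ by
\[
(1-t)\varphi+t\big(F(x^+)+\langle p^+,\cdot-x^+\rangle\big).
\]
The error $D:=F(x)-\varphi(x)$ is nonnegative and starts at zero. Let $B$ be the left side of \eqref{breg} with $y=x^+$. Then $F(x^+)-F(x)\le-a\langle p^+,G\rangle-B$, so the new error satisfies
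\[
D^+\le F(x^+)-\varphi(x^+)=D+F(x^+)-F(x)+a\langle v,G\rangle\le D+\bar a\psi_+-B .
\]
Always $B\ge0$. In a short step, $\|e\|\ge\mu/2\ge\theta\sigma/12$, and \eqref{breg} gives $B\ge\sigma\lambda/C$. By \eqref{psi}, the number of short steps is at most $C(r/\lambda)\sqrt N$.

Altogether, $N\le18R/r+C(r/\lambda)\sqrt N$. This implies $N\le C(R/r+r^2/\lambda^2)$. \qed

\subsection*{D. Proof of Theorem \ref{upper}}
Consider the initial step, and let $x^\ast$ be the projection of $x_0$ onto $\mathcal X$. Since $\langle p_1,x_1-x^\ast\rangle\ge0$, Lemma \ref{welld} gives
\[
\tfrac a2\|G\|^2\le\langle p_1,x_0-x_1\rangle\le\langle p_1,x_0-x^\ast\rangle\le\tfrac32\|G\|R .
\]
Thus $\|x_1-x_0\|=a\|G\|\le3R$. If the step is full, then $\|G\|\le3LR^\nu$. If it is short, then $\|G\|\le4\|e\|/\theta\le12LR^\nu/\theta$. In both cases $\|p_1\|\le CLR^\nu$, so every phase has $\sigma\le CLR^\nu$.

Algorithm 1 uses $r=R^{1/3}\lambda^{2/3}$. By Lemma \ref{phase}, a phase has at most $C(R/\lambda)^{2/3}=C(LR^\nu/\sigma)^{2/(3\nu)}$ iterations. Suppose that iteration $k$ belongs to a phase with parameter $\sigma$. The parameter at least halves from each phase to the next, so summing a geometric series gives $k\le C(LR^\nu/\sigma)^{2/(3\nu)}$. Since $F$ decreases along the iterates,
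\[
F(x_k)-F^\ast\le\sigma R\le CLR^{1+\nu}k^{-3\nu/2}. \tag*{\qed}
\]

\subsection*{E. Proof of Lemma \ref{desc}}
Let $d:=\bar x_{k+1}-x_k$, and write $\|d\|_H^2:=\langle d,H_kd\rangle$. From $Q_k(\bar x_{k+1})\le0$ we get $\|d\|_H\le2\|\nabla f(x_k)\|_{H^{-1}}$. Therefore
\[
-Q_k(\bar x_{k+1})\ge\frac\eta2\|\nabla f(x_k)\|_{H^{-1}}^2\ge\frac\eta4\|\nabla f(x_k)\|_{H^{-1}}\|d\|_H\ge\frac\eta{4\sqrt\kappa}\|\nabla f(x_k)\|\,\|d\| .
\]
Multiplying by $\gamma\alpha_k$ gives \eqref{descent}. \qed

\subsection*{F. Proof of Lemma \ref{geom}}
The function $V$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. It is $C$-Lipschitz by \eqref{param}. Each $h_w$ is convex and piecewise affine. We work on the convex set $\mathcal E:=\{(x,r):r\ge V(x)\}$, and write $P:=(h_o)_+$.

\emph{Few nodes are active.} Put $\chi_w:=(y_{\pi(w)}-t_w)/\tau_w$ and $\chi_o:=0$. We claim that
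\begin{align}\label{tent}
h_w(x,r)\le\rho_w(14-|\chi_w|)-(b-2)r\qquad\text{on }\mathcal E .
\end{align}
On $\mathcal E$ we have $-y_w\le\rho_w+r$ and, for $w\ne o$, $z_w\ge\delta_w\tau_w\max\{\chi_w,-1\}-r$. By \eqref{param},
\[
a_w\le\rho_w\big(\chi_w-2\max\{\chi_w,-1\}\big)+r\le\rho_w(2-|\chi_w|)+r .
\]
The final bound also holds for $a_o=0$. Assume inductively that \eqref{tent} holds for the children of $w$. Then at most $28$ children of each scale have $h>0$. Their total contribution to $h_w$ is at most $28S\cdot\Lambda^S\cdot14\rho_wb^{-3}\le\rho_w$. Adding these bounds proves \eqref{tent}. In particular, at most $A$ nodes are active at any point of $\mathcal E$.

\emph{(i)} Define $P^{>j}$ by the same recursion as $P$, but omit all nodes of type at most $j$. Thus $P^{>0}=P$ and $P^{>S}=0$. Omitting nodes can only decrease each $h_w$, so every node that is active for $P^{>j}$ is active for $P$. By \eqref{tent}, each omitted active node contributes at most $14\Lambda^S\rho_j$ to $P$. Hence $0\le P-P^{>j}\le C\rho_j$ on $\mathcal E$.

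A segment in $\mathcal E$ splits into finitely many intervals on which the active set of $P^{>j}$ is constant. On each of them,
\[
P^{>j}=\sum_{w\text{ active}}\Lambda^{S-j_w}(10\rho_w+a_w-y_w-br).
\]
The gradient of $a_w-y_w$ has norm at most $2$. It follows that on $\mathcal E$
\begin{align}\label{lip}
|P^{>j}(x,r)-P^{>j}(x',r')|\le2A\Lambda^{S-j-1}\big(\|x-x'\|+b|r-r'|\big).
\end{align}
For large $b$ we have $2A\Lambda^{S-1}(1+b)\le W/2$. So $P(x,r)+Wr$ is nondecreasing in $r$ on $\mathcal E$, and
\begin{align}\label{minr}
\Phi(x)=\min_{r\ge V(x)}\{P(x,r)+Wr\}.
\end{align}
This shows that $\Phi$ is convex. By \eqref{lip} with $j=0$, its Lipschitz constant is at most $CW\le M$. The inequality in (i) follows from \eqref{lip} and $0\le P-P^{>j}\le C\rho_j$.

\emph{(ii)} Obtain $x'$ from $x$ by increasing each $z_w$ and each $y_w$ by its own violation in the definition of $V$. Raising $y_u$ to $-\rho_u$ does not change $\max\{y_u-t_w,-\tau_w\}$ for $w\in\mathrm{ch}(u)$. Hence $V(x')=0$ and $\|x'-x\|=V(x)$. By \eqref{lip}, $\Phi(x')\le\Phi(x)-\frac W2V(x)$. This gives the first bound.

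For a node $u$, let $d_u$ be the vector with entry $1$ at $y_u$, entry $\delta_w$ at $z_w$ for each $w\in\mathrm{ch}(u)$, and zeros elsewhere. Then $\|d_u\|\le2\sqrt S$ by \eqref{param}. Along $d_u$, the function $V$ does not increase, and $a_w$ decreases for each $w\in\mathrm{ch}(u)$. So for fixed $r$, $h_u$ decreases at rate at least $1$. If $u$ has type $j$ and is active at $x$, then \eqref{minr} gives $\Phi(x+td_u)\le\Phi(x)-\Lambda^{S-j}t$ for small $t>0$. This gives the second bound.

\emph{(iii)} Clearly $\Phi\ge0$. Since $V(0)=0$, \eqref{tent} gives $\Phi(0)\le14\rho_S$. With $x'$ as above, $\Phi$ vanishes at $x'+\Phi(x')d_o$. This point is within distance $V(x)+2\sqrt S\,\Phi(x)\le3\sqrt S\,\Phi(x)$ of $x$.

\emph{(iv)} Consider the ball of radius $2$ around $x$. On this ball, every term of $V$ that involves a coordinate in $I_w$ is zero. Indeed, each maximum in these terms equals $-\tau$, while all the numbers $\delta\tau$ and $\rho$ exceed $2$. Moreover, $h_w(\cdot,V(\cdot))\le0$ on the ball by \eqref{tent}. In case (a) this holds because $|\chi_w|\ge14$. In case (b) it holds because $V\ge15\rho_w/b$. So $\Phi$ does not depend on the coordinates in $I_w$ on this ball. By \eqref{moreau}, which uses only (i), the corresponding partial derivatives of $f$ vanish near $x$. \qed

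\subsection*{G. Proof of Lemma \ref{length}}
Sum \eqref{descent}, and apply \eqref{moreau} and Lemma \ref{geom}(i). For $0\le j\le S$, this gives
\begin{align}\label{master}
c\sum_{k\le i<k'}\|\nabla f(x_i)\|s_i+\frac W2V_{k'}\le2A\Lambda^{S-j-1}\ell(k,k')+C\rho_j+2WV_k+M .
\end{align}
If $i$ is outside, then $V>0$ on the unit ball around $x_i$. So $\|\nabla f(x_i)\|\ge W/2$ by \eqref{moreau} and Lemma \ref{geom}(ii). Taking $j=0$ in \eqref{master} and dividing by $W$ proves (i).

In (ii), we have $\ell_{\rm out}=\ell$, and the term $C\ell/W$ in (i) can be absorbed into the left side.

In (iii), the gradient bound holds for the outside indices as well. By the choice of $\Lambda$, the sum on the left of \eqref{master}, with its factor $c$, is at least twice the first term on the right. Also $2WV_k+M\le3M\le3\rho_j$. This proves (iii). \qed

\subsection*{H. Proof of Lemma \ref{main}}
We use induction on $j$. Write $\rho:=\rho_j$, and let $\tau_l:=\rho b^{-2l}$, which is the spacing of the children of scale $l$.

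\emph{Step 1: the length bound.} We show by induction on $i$ that $\ell(k,i)\le C_1\rho$ for all finite $i\in[k,k']$. Suppose that this holds at some $i<k'$. If $i$ is inside, the point $\hat x_i$ from \eqref{moreau} satisfies
\[
\|\hat x_i-x_k\|\le b\rho,\qquad y_u(\hat x_i)\le3\rho,\qquad V(\hat x_i)\le b^2 .
\]
So $u$ is active at $\hat x_i$, and $\|\nabla f(x_i)\|\ge\Lambda^{S-j}/(2\sqrt S)$. The same holds at all earlier inside indices from $k$ on. Lemma \ref{length}(iii) then gives the bound at $i+1$.

If $k'=\infty$, the proof is complete. From now on, assume $k'<\infty$.

\emph{Step 2: good steps.} Define the record $Y_i$ and its increments by
\[
Y_i:=\max\{\rho,y_u(x_0),\dots,y_u(x_i)\},\qquad\Delta_i:=Y_{i+1}-Y_i\in[0,s_i].
\]
Since $Y_k=\rho$, we have $\sum_{k\le i<k'}\Delta_i\ge\rho$. Call $i\in[k,k')$ \emph{good} if it is inside and $\Delta_i>s_i/b$. By Step 1 and Lemma \ref{length}(i), the outside indices contribute at most $C(b+\rho/W)\le\rho/4$ to this sum. The inside indices that are not good contribute at most $C_1\rho/b\le\rho/4$. Hence
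\begin{align}\label{goodsum}
\sum_{i\text{ good}}\Delta_i\ge\rho/2 .
\end{align}
For a good $i$, we have $y_u(x_{i+1})=Y_i+\Delta_i$, and Lemma \ref{length}(i) gives
\begin{align}\label{viol}
V_{i+1}\le C(b+b\Delta_i/W).
\end{align}
Locality and Lemma \ref{geom}(iv)(a) imply the following fact, by induction along the sequence:
\begin{align}\label{fresh}
w\in\mathrm{ch}(u),\ \ t_w\ge Y_i+15\tau_w\quad\Longrightarrow\quad
\begin{array}{l}\text{the coordinates in $I_w$ are hidden at $x_0,\dots,x_i$}\\ \text{and vanish at $x_0,\dots,x_{i+1}$.}\end{array}
\end{align}

\emph{Step 3: every good $i$ has $\Delta_i<20\tau_q$.} Suppose not. Since $\rho\le Y_i\le2\rho$, there is a child $w$ of scale $q$ with $t_w\in[Y_i+15\tau_q,Y_i+16\tau_q)$. By \eqref{fresh}, $z_w(x_{i+1})=0$. Therefore
\[
V_{i+1}\ge b^{-q}(\Delta_i-16\tau_q)\ge b^{-q}\Delta_i/5 .
\]
This contradicts \eqref{viol}, because $b/W=b^{-q-1}$ and $b^{-q}\Delta_i\ge b^{3(j-q)}\ge b^6$.

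\emph{Step 4: each good step is followed by many short steps.} Let $i$ be good. By Step 3, there is an integer $l\ge q+1$ with
\[
20\tau_l\le\Delta_i<20b^2\tau_l .
\]
We claim that there is an index $i^+\in(i,\infty]$ with
\begin{align}\label{block}
\ell(i+1,i^+)\le\Delta_i,\qquad i^+-i\ge N_{j-l-1}.
\end{align}
If $j-l-1\le q+1$, then $N_{j-l-1}\le1$, and we take $i^+:=i+1$.

Otherwise, put $\tau:=\tau_l$. Choose the child $w$ of scale $l$ with
\[
t_w-y_u(x_{i+1})\in[2\tau,3\tau).
\]
It exists because $\rho\le y_u(x_{i+1})\le2\rho+20\tau_q$. It satisfies the hypothesis of \eqref{fresh}, and $\tau\ge b^3\rho_w$ by \eqref{param}.

Let $k_1$ be the first inside index after $i$. By Lemma \ref{length}(ii) and \eqref{viol},
\begin{align}\label{return}
\ell(i+1,k_1)\le C(b+b^3\tau/W)\le\tau/4 .
\end{align}
If $k_1=\infty$, we take $i^+:=\infty$. Otherwise we check that $w$ is ready at $k_1$.

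Let $k_0$ be the first index after $i$ with $V_{k_0}\le16\rho_w/b$. Then $k_0\le k_1$. By \eqref{fresh}, \eqref{return}, Lemma \ref{geom}(iv)(b) and locality, the coordinates in $I_w$ vanish at $x_0,\dots,x_{k_0}$. Lemma \ref{length}(ii) gives $\ell(k_0,k_1)\le C(\rho_w/b+b)\le\rho_w$. Hence $|y_w|\le\rho_w$ and $|z_w|\le\rho_w$ at $x_0,\dots,x_{k_1}$.

Now let $x$ satisfy $\|x-x_{k_1}\|\le b\rho_w$, $y_w(x)\le3\rho_w$ and $V(x)\le b^2$. Since $b\rho_w\le\tau/4$, we have
\[
\|x-x_k\|\le C_1\rho+\tau/2\le b\rho,\qquad t_w-\tfrac72\tau\le y_u(x)\le t_w\le3\rho .
\]
So $u$ is active at $x$. Furthermore, $|z_w(x)|\le(b+1)\rho_w$, which gives $a_w(x)\ge-4\rho_w$. Thus
\[
h_w(x,V(x))\ge10\rho_w-4\rho_w-3\rho_w-b^3>0 .
\]
Hence $w$ is active at $x$, and $w$ is ready at $k_1$.

The node $w$ has type $j-l-1\ge q+2$, so the induction hypothesis applies. It gives an index $i^+$ with $i^+-k_1\ge N_{j-l-1}$ and $\ell(k_1,i^+)\le C_1\rho_w\le\tau/4$. Together with \eqref{return}, this proves \eqref{block}.

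\emph{Step 5: counting.} Since $l+1\ge q$, we have $(2-5/q)(l+1)\le2l-3$. Also $\Delta_i/\rho<20b^{2-2l}$. For $b\ge160$, it follows that
\begin{align}\label{count}
i^+-i\ge N_jb^{3-2l}\ge8N_j\Delta_i/\rho .
\end{align}
Let $i_1$ be the first good index, and let $i_{m+1}$ be the first good index that is at least $i_m^+$. The blocks $[i_m,i_m^+)$ are disjoint and cover all good indices. All of them except possibly the last lie in $[k,k')$.

By \eqref{block}, the sum of the $\Delta_i$ over block $m$ is at most $2\Delta_{i_m}$. For the last block, this is at most $40\tau_q\le\rho/4$. By \eqref{goodsum}, the other blocks satisfy $\sum_m\Delta_{i_m}\ge\rho/8$. Summing \eqref{count} over these blocks gives $k'-k\ge N_j$. \qed

\subsection*{I. Proof of Theorem \ref{lower}}
The root is ready at $0$. Indeed, $V(0)=0$, and $h_o\ge7\rho_S-b^3>0$ whenever $y_o\le3\rho_S$ and $r\le b^2$. By Lemma \ref{main}, $y_o(x_K)\le2\rho_S$ for all $K<N_S$. For such $K$,
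\[
f(x_K)-\min f\ge\Phi(x_K)-M\ge8\rho_S+(W-b)V_K-M\ge7\rho_S .
\]

Next we bound the constants of $f$. We have
\[
\|\nabla f(x)-\nabla f(x')\|\le M\min\{\|x-x'\|,2\}\le2M\|x-x'\|^\nu ,
\]
so A2 holds with $L_0:=2M$. If $f(x)\le f(0)$, then $\Phi(x)\le14\rho_S+M$. By Lemma \ref{geom}(iii), A3 holds with $R_0:=C\rho_S$. Consequently,
\[
\frac{f(x_K)-\min f}{L_0R_0^{1+\nu}}\ge b^{-3\nu q^2-q-4}\qquad\text{whenever }K<b^{2q^2-7q},
\]
where we used $N_S\ge b^{2q^2-7q}$.

By induction on $j$, a subtree whose root has type $j$ has at most $1+3Sb^{2j-2}\le b^{2j}$ nodes. The dimension is therefore at most $2b^{2q^2}$.

Given $\varepsilon$, choose $q$ so large that
\[
\frac{3\nu q^2+q+4}{2q^2-7q}<\frac{3\nu}2+\varepsilon,\qquad\frac{2q^2}{2q^2-7q}<1+\varepsilon .
\]
Given a large $K$, let $b$ be the least integer with $b^{2q^2-7q}>K$. Then the normalized gap is at least $K^{-3\nu/2-\varepsilon}$, and the dimension is at most $K^{1+\varepsilon}$.

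Finally, replace $f$ by $\lambda_1f(\lambda_2\,\cdot)$, with $\lambda_1,\lambda_2>0$ chosen to turn $(L_0,R_0)$ into $(L,R)$. This rescaling preserves locality, condition \eqref{descent} and the normalized gap. \qed

\end{document}
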